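# Hybrid classes of soft constraint problems that need quasi-polynomial time under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many hybrid classes of soft constraint problems are defined by forbidding finitely many patterns, often with respect to an ordering of the variables. Cooper and Živný asked whether hybrid classes with crisp binary constraints and arbitrary unary costs admit a P/NP-hard dichotomy. Assuming the Exponential Time Hypothesis (ETH), we answer this negatively for patterns that refer to a given variable ordering. Every graph $F$ gives finitely many such patterns, which describe how constraints cross. Forbidding them yields a tractable class if $F$ is a forest, and an NP-hard class if $F$ is not bipartite. In all other cases the class is polynomial-time equivalent to binary soft constraint problems of logarithmic tree-width. Its instances of size $N$ can then be solved in time $N^{O(\log N)}$ but, under ETH, not in time $N^{o(\log N)}$, even over Boolean domains. We obtain the same bounds for a rule on 24-variable subproblems that compares costs and needs no given ordering.

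## 1 Introduction

A binary valued constraint satisfaction problem (VCSP) asks for an assignment that minimises a sum of unary and binary cost functions. It can be made tractable by restricting the constraint graph, the cost functions, or the way in which the two interact. Restrictions of the third kind are called *hybrid*.

Cooper and Živný [1] began the systematic study of hybrid classes of VCSPs. Their main tool is to forbid small patterns in the coloured micro-structure. Some of their patterns, such as the joint-winner property, treat all variables alike. Others refer to a variable ordering, as do the pattern in [1, Example 4.5] and the broken-triangle property of [2].

For crisp binary constraints with arbitrary unary costs, every restriction of the constraint language is tractable or NP-hard [3]. Section 3 of [1] asks whether hybrid classes behave in the same way, and its conclusion asks which classes can be defined by rules on $k$-variable subproblems. Dichotomies were later proved for several kinds of rules on triangles [4].

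The maximum weight independent set problem (MWIS) is a Boolean special case, and more is known about it. If finitely many induced subgraphs are forbidden, then MWIS is NP-hard or solvable in quasi-polynomial time [5]. The same holds for ordered graphs with one forbidden ordered induced subgraph [6]. To our knowledge, no superpolynomial lower bound is known for any of these quasi-polynomial cases. Intermediate complexity has been established for classes specified in other ways, for instance by diagonalisation [7] or by hyperbolic geometry [8].

**Contributions** We exhibit explicit finite sets of ordered patterns for which, under ETH, quasi-polynomial time is optimal. For a finite set $\mathcal F$ of graphs, we define a class $\mathcal C(\mathcal F)$ of instances with crisp binary constraints, arbitrary unary costs and a given variable ordering. Theorem 3.13 classifies all these classes.

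1. If $\mathcal F$ contains a forest, then $\mathcal C(\mathcal F)$ is tractable.
2. If $\mathcal F$ contains a bipartite graph but no forest, then $\mathcal C(\mathcal F)$ is polynomial-time equivalent to binary VCSPs of logarithmic tree-width. It is solvable in time $N^{O(\log N)}$ and, under ETH, not in time $N^{o(\log N)}$.
3. Otherwise $\mathcal C(\mathcal F)$ is NP-hard.

The algorithms allow domains of any size, while the lower bounds use only Boolean independent-set instances. Thus, under ETH, the question of [1] has a negative answer for ordered patterns. It also follows that, under ETH, no extension of the classification in [6] to finite sets of ordered graphs can replace "quasi-polynomial" by "polynomial".

The closest techniques come from graph drawing.

- Hickingbotham, Illingworth, Mohar and Wood [9] construct graphs of large tree-width whose circular drawings have 2-degenerate crossing graphs. Our routing of constraints is a construction of this kind.
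- An, Oh and Xue [10] prove that biclique-free outerstring graphs have logarithmic tree-width.
- Hendrey, Karol and Wood [11] bound the tree-width of circular drawings in which no edge is crossed by a large matching. This corresponds to $F$ being a star.

We need bounds for every forest and every bipartite graph, under a hypothesis that restricts only well-separated edges, and we prove them directly.

Section 2 fixes the notation. Section 3 defines the classes, and then gives examples, structural lemmas, the algorithm, the lower bounds and a version without a given ordering. Section 4 lists open problems.

## 2 Preliminaries

A binary VCSP instance has variables $v_1,\dots,v_n$ with finite domains $D_1,\dots,D_n$ of size at most $d$. It has cost functions $c_i$ on $D_i$ and $c_{ij}$ on $D_i\times D_j$, with values in $\mathbb Q_+\cup\{\infty\}$. The task is to find an assignment minimising
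$$\sum_i c_i(x_i)+\sum_{i<j}c_{ij}(x_i,x_j).$$
We write $N$ for the encoding length of the instance. Logarithms are to base 2.

A cost function is *crisp* if it takes at most one finite value. Two assignments to distinct variables are *compatible* if their binary cost is finite. An *ordered instance* has crisp binary cost functions, arbitrary unary cost functions and a given ordering $v_1<\dots<v_n$. Its finite binary costs only add a constant to the objective, so we take them to be 0 until Section 3.5. Its *constraint graph* joins two variables when they have an incompatible pair of values.

In an *independent-set instance*, all domains are $\{0,1\}$, and each binary constraint forbids either nothing or just the pair $(1,1)$. Such instances satisfy the broken-triangle property under every ordering [1, proof of Theorem 4.6].

We denote by LogTW the problem of solving an $n$-variable binary VCSP instance that is given with a tree decomposition of width at most $\log n$. Here the cost functions are arbitrary, and the scope of each non-zero cost function must lie in a bag.

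For a set $S$ of edges, $\mu(S)$ is the largest size of a matching contained in $S$. For disjoint vertex sets $X$ and $Y$, $\mu(X,Y)$ is the largest size of a matching between them. We use the following known results.

**Fact 2.1** ([12, 13]). *For an $n$-vertex graph of tree-width $w$, a tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}n$. A binary VCSP instance with a decomposition of width $w$ can be solved in time $d^{w+1}N^{O(1)}$.*

**Fact 2.2** ([14]). *Let $K\ge1$. Suppose that the vertex set $V$ of a graph can be split in two recursively, down to singletons, so that every set $X$ that arises has $\mu(X,V\setminus X)\le K$. Then the tree-width is less than $3K$.*

**Fact 2.3** ([15]). *Under ETH, 3-colourability of $m$-vertex graphs cannot be decided in time $2^{o(m)}$.*

## 3 Separated crossings

An *ordered graph* is a graph with a linear order on its vertices. Two edges *cross* if they can be written as $\{i,j\}$ and $\{k,l\}$ with $i<k<j<l$. Crossing is unchanged by cyclic shifts of the order.

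**Definition 3.1.** *Let $F$ be a graph with at least one vertex. An $F$-crossing in an ordered graph is a family $(e_x)_{x\in V(F)}$ of pairwise vertex-disjoint edges such that $e_x$ crosses $e_y$ whenever $xy\in E(F)$.*

**Definition 3.2.** *Distinct variables $v_i,v_j$ of an ordered instance form a* free pair *if there are $a\ne a'$ in $D_i$ and $b\ne b'$ in $D_j$ such that each of $a,a'$ is compatible with each of $b,b'$.*

*Two variables are* separated *if both members of some free pair lie strictly between them. An $F$-crossing in the constraint graph is* separated *if any two of its $2|V(F)|$ endpoints are separated.*

*For a finite set $\mathcal F$ of graphs, $\mathcal C(\mathcal F)$ is the class of ordered instances that have no separated $F$-crossing for any $F\in\mathcal F$.*

Let $f=|V(F)|$. A separated $F$-crossing is witnessed by one value at each of its $2f$ endpoints, together with a free pair between each two consecutive endpoints. This involves $6f-2$ variables, with at most two values each. Hence $\mathcal C(\mathcal F)$ is defined by finitely many forbidden induced substructures of the ordered coloured micro-structure. It is recognisable in polynomial time and closed under deleting variables and values. It places no condition on unary costs.

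### 3.1 Examples

**Example 3.3.** Every class $\mathcal C(\mathcal F)$ contains all instances without a free pair. These include instances whose constraint graph is complete, such as those with an equality constraint on every pair of variables. The class also contains all two-variable instances, so every binary relation occurs in it. Thus the definition bounds neither the tree-width nor the constraint language.

**Example 3.4.** No two edges of a tree cross when its vertices are listed in depth-first preorder. So $\mathcal C(\{K_2\})$ contains all tree-structured instances under such orderings.

Our main example is $\mathcal C(\{C_4\})$. It forbids two constraints that both cross two other constraints, when the eight variables involved are pairwise separated. Its patterns have 22 variables.

### 3.2 Structure of instances without separated crossings

We first merge variables into blocks with few solutions, in the spirit of [1, Section 4.1]. The counting argument is a special case of Natarajan's lemma [16].

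**Lemma 3.5.** *A set of $s$ variables containing no free pair has at most $1+s\binom d2$ pairwise compatible assignments, and these can be listed in polynomial time.*

*Proof.* Let $S_i$ be the set of pairwise compatible assignments to the first $i$ variables, so $|S_0|=1$. For $\sigma\in S_i$, let $X_\sigma$ be the set of values of the next variable that extend $\sigma$.

If $\sigma\ne\tau$, then $|X_\sigma\cap X_\tau|\le1$. Otherwise the next variable would form a free pair with a variable on which $\sigma$ and $\tau$ differ. Since $r\le1+\binom r2$ for every integer $r\ge0$,
$$|S_{i+1}|=\sum_{\sigma}|X_\sigma|\le|S_i|+\sum_\sigma\binom{|X_\sigma|}2\le|S_i|+\binom d2 .$$
The sets $S_i$ can be computed one after another. □

Partition the variables from left to right into intervals $B_1,\dots,B_m$, called *blocks*. Each block is as long as possible subject to containing no free pair. The *quotient* is the ordered graph on $\{1,\dots,m\}$ in which distinct $i,j$ are adjacent when the constraint graph has an edge between $B_i$ and $B_j$. An $F$-crossing in the quotient is *spread* if any two of its endpoints differ by at least 3.

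**Lemma 3.6.** *Let $F$ have $f$ vertices, and consider an instance with no separated $F$-crossing. Its quotient has no spread $F$-crossing. If $F$ is bipartite, then its quotient has no $K_{t,t}$-crossing for $t=9f$.*

*Proof.* Suppose that $j\ge i+3$. By maximality, $B_{i+1}$ together with the first variable of $B_{i+2}$ contains a free pair. So every variable of $B_i$ is separated from every variable of $B_j$. A spread $F$-crossing would therefore lift to a separated one.

Now suppose that $F$ is bipartite and that the quotient has a $K_{t,t}$-crossing. For each vertex of $F$ in turn, choose an edge from the corresponding side of this crossing. After each choice, discard the chosen edge and the at most eight other edges with an endpoint within distance 2 of its endpoints. Fewer than $9f$ edges have been discarded before any choice. So all $f$ choices are possible, and they give a spread $F$-crossing. □

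The next three lemmas concern an arbitrary ordered graph on $V=\{1,\dots,m\}$. We regard $g\in\{0,\dots,m\}$ as the *gap* between $g$ and $g+1$. An edge $\{u,v\}$ *covers* $g$ if $u\le g<v$. For gaps $a<b$, let $E(a,b)$ be the set of edges that do not cover both $a$ and $b$. Define the *depth*
$$\delta(a,b)=\min_{a\le g\le b}\ \mu\big(\{e\in E(a,b): e\text{ covers }g\}\big).$$

The first bound on depth uses the halving argument familiar from Gromov's approximation of hyperbolic metrics by trees [17].

**Lemma 3.7.** *If there is no $K_{t,t}$-crossing, then $\delta(a,b)\le1+t\lceil\log(b-a)\rceil$ for all gaps $a<b$.*

*Proof.* We use induction on $b-a$. If $b=a+1$, then every edge that covers $a$ but not $b$ contains the vertex $b$. So $\delta(a,b)\le1$.

Otherwise let $c=\lfloor(a+b)/2\rfloor$, and put
$$P=\{\text{edges }\{u,v\}: u\le a,\ c<v\le b\},\qquad R=\{\text{edges }\{u,v\}: a<u\le c,\ b<v\}.$$
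Every edge of $P$ is disjoint from, and crosses, every edge of $R$. Hence $\mu(P)<t$ or $\mu(R)<t$.

We have $E(a,b)\subseteq E(a,c)\cup P$ and $E(a,b)\subseteq E(c,b)\cup R$. Therefore
$$\delta(a,b)\le\min\{\delta(a,c)+\mu(P),\ \delta(c,b)+\mu(R)\}.$$
Both $\lceil\log(c-a)\rceil$ and $\lceil\log(b-c)\rceil$ are at most $\lceil\log(b-a)\rceil-1$, so the claim follows. □

**Lemma 3.8.** *Let $F$ be a forest with $f$ vertices. If there is no spread $F$-crossing, then $\delta(a,b)\le10f$ for all gaps $a<b$.*

*Proof.* Suppose that $\delta(a,b)>10f$. Root each tree of $F$, and process the vertices of $F$ with parents before children. For each vertex $x$ we choose an edge $e_x$ and a gap $g_x\in[a,b]$.

When $x$ is processed, call an edge *available* if it lies in $E(a,b)$ and avoids all vertices within distance 2 of the endpoints chosen so far. At most $10f$ vertices must be avoided. So every gap in $[a,b]$ is covered by an available edge.

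Let $g=a$ if $x$ is a root, and let $g=g_y$ if $x$ has parent $y$. Among the available edges covering $g$, choose $e_x=\{u,v\}$, with $u<v$, so as to maximise $v-u$. Since $e_x\in E(a,b)$, we have $v\le b$ or $u>a$. Put $g_x=v-1$ if $v\le b$, and $g_x=u$ otherwise. In both cases $g_x\in[a,b]$.

Let $z$ be a child of $x$. The edge $e_z$ covers $g_x$ and is disjoint from $e_x$. So either it crosses $e_x$, or its endpoints $u',v'$ satisfy $u'<u<v<v'$. In the second case it covers $g$, is longer than $e_x$, and was available when $e_x$ was chosen. This is impossible, so $e_z$ crosses $e_x$.

The chosen edges therefore form a spread $F$-crossing, a contradiction. □

**Lemma 3.9.** *Let $h,t$ be positive integers. If there is no $K_{t,t}$-crossing and $\delta(a,b)\le h$ for all gaps $a<b$, then the tree-width is less than $9(h+3t)$.*

*Proof.* Let $K=3(h+3t)$. Call an interval $I\subseteq V$ *narrow* if $\mu(I,V\setminus I)\le K$. The set $V$ and all singletons are narrow. By Fact 2.2, it suffices to split each narrow interval $I$ with $|I|\ge2$ into two narrow intervals. Write $O=V\setminus I$.

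If $\mu(I,O)<K$, split off an end vertex of $I$. This increases the matching number by at most one.

Otherwise let $M$ be a matching of size $K$ between $I$ and $O$. Divide $I$ into consecutive intervals $I_1,I_2,I_3$, each meeting $K/3$ edges of $M$. Let $M_j$ consist of the edges of $M$ that meet $I_j$. Every edge between $I_1$ and $I_3$ is disjoint from, and crosses, every edge of $M_2$. Since $|M_2|\ge t$, we get $\mu(I_1,I_3)<t$.

Write $I_2=\{a+1,\dots,b\}$, and let $g$ be a gap attaining $\delta(a,b)$. Split $I$ at $g$ into $L\supseteq I_1$ and $R\supseteq I_3$. An edge between $L$ and $R$ covers $g$, and either lies in $E(a,b)$ or joins $I_1$ to $I_3$. Hence
$$\mu(L,R)\le h+t. \tag{1}$$

Next, let $M'$ be a maximum matching between $L$ and $O$. Let $Z$ be the set of vertices of $O$ met by both $M'$ and $M_3$. Deleting from $M'\cup M_3$ the edges of $M'$ that meet $Z$ leaves a matching between $I$ and $O$. Therefore $|M'|+K/3-|Z|\le K$.

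Shift the order cyclically so that it reads $L,R,O$. Suppose that $|Z|\ge2t$. Then the edges of $M'$ at the first $t$ vertices of $Z$, together with the edges of $M_3$ at the last $t$ vertices of $Z$, form a $K_{t,t}$-crossing. So $|Z|<2t$, and
$$\mu(L,O)\le 2K/3+2t. \tag{2}$$

Adding (1) and (2) gives $\mu(L,V\setminus L)\le2K/3+h+3t=K$. Thus $L$ is narrow, and by symmetry so is $R$. □

### 3.3 Algorithm

**Theorem 3.10.** *Let $F$ be a fixed graph.*

*(a) If $F$ is a forest, then $\mathcal C(\{F\})$ can be solved in polynomial time.*

*(b) If $F$ is bipartite, then $\mathcal C(\{F\})$ reduces in polynomial time to* LogTW*, and can be solved in time $N^{O(\log N)}$.*

*Proof.* Replace each block by one variable, whose values are the pairwise compatible assignments to the block. If some block has none, then every assignment has infinite cost and we are done. The unary cost of a new value is the sum of the unary costs of its components. Two new values are compatible if all their components are.

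By Lemma 3.5, this equivalent instance is computed in polynomial time and has domain size at most $1+n\binom d2$. Its constraint graph is a subgraph of the quotient.

Let $f=|V(F)|$ and $t=9f$. In both cases $F$ is bipartite, so the quotient has no $K_{t,t}$-crossing by Lemma 3.6.

In case (a), Lemmas 3.6, 3.8 and 3.9 bound the tree-width by $9(10f+27f)$. Now apply Fact 2.1.

In case (b), Lemmas 3.7 and 3.9 bound the tree-width by $O(f\log N)$. Fact 2.1 gives, in polynomial time, a decomposition of width $w=O(f\log N)$. Adding $2^w$ unconstrained variables produces an instance of LogTW of polynomial size. The running time follows from Fact 2.1. □

### 3.4 Lower bounds

An ordered graph is *tame* if its edges can be listed so that, for each edge $e$, all earlier edges crossing $e$ have a common vertex.

To *route* a path between vertices $u<v$, let $u=x_0<x_1<\dots<x_r=v$ be all the current vertices from $u$ to $v$. Insert a new vertex $w_i$ between $x_{i-1}$ and $x_i$ for each $i=1,\dots,r$. Then add the path $u,w_1,\dots,w_r,v$. This at most doubles the size of any interval containing $u$ and $v$.

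**Lemma 3.11.** *Routing a path preserves tameness. A tame graph has no $F$-crossing if $F$ contains a cycle.*

*Proof.* Inserting vertices does not change which old edges cross. Append the new edges to the list. At most one vertex lies strictly between the endpoints of a new edge, and every edge crossing it contains that vertex. So the graph stays tame.

Suppose that a tame graph has an $F$-crossing, and consider the edges that correspond to a cycle of $F$. The last of them in the list crosses two earlier edges that are vertex-disjoint. This contradicts tameness. □

**Theorem 3.12.** LogTW *reduces in polynomial time to ordered independent-set instances that have no separated $F$-crossing for any graph $F$ containing a cycle. If all costs of the given instance lie in $\{0,\infty\}$, then all unary costs produced can be taken to be $c(z)=1-z$.*

*Proof.* Let $\mathcal P$ be an $n$-variable instance with a tree decomposition $(T,(X_s))$ whose bags have size at most $k\le\log n+1$. Delete all values of infinite unary cost. By duplicating bags, we may assume that $T$ is rooted, that each node has at most two children, and that each non-zero binary cost function is assigned to a node of its own whose bag contains its scope.

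*Step 1: copies.* At each node $s$, create the following variables and constraints.

- For each $x\in X_s$, create a *main copy* of $x$.
- For each neighbour $s'$ of $s$ and each $x\in X_s\cap X_{s'}$, create a *port copy* of $x$. Join it to the main copy by an equality constraint.
- If $c_{xy}$ is assigned to $s$, create a variable whose values are the pairs $(a,b)$ with $c_{xy}(a,b)<\infty$, with unary cost $c_{xy}(a,b)$. Add two crisp constraints making its coordinates equal to the main copies of $x$ and $y$.

Call these constraints *local*. Each node has at most $4k+1$ variables and at most $3k+2$ local constraints.

For each edge $ss'$ of $T$, join the corresponding port copies at $s$ and $s'$ by equality constraints. Call these constraints *long*. Put each original unary cost function on one main copy.

All copies of a variable are connected by equalities, because the bags containing it form a subtree. So the finite-cost assignments of the new instance correspond to those of $\mathcal P$, with the same costs.

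*Step 2: the ordering.* Give each node an interval, and list the intervals in depth-first preorder. Inside the interval of $s$, place first the ports towards the parent. Next place the variables that are not ports. Then place the ports towards the children, with the later child first. For each edge of $T$, list its ports in opposite orders at its two ends.

No two long constraints cross:

- Those belonging to one edge of $T$ are nested.
- Those belonging to two edges of $T$ with a common node are nested or lie side by side, by the placement of the ports.
- Those belonging to disjoint edges of $T$ do not cross, because a tree in preorder has no crossings.

So the graph of long constraints is tame.

*Step 3: routing.* Process the local constraints one at a time. For a constraint on $u<v$, route a path $u,w_1,\dots,w_r,v$. Give each $w_i$ the domain of $u$ and unary cost zero. Replace the constraint by equalities along $u,w_1,\dots,w_r$, followed by the original relation on $(w_r,v)$.

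The resulting instance $\mathcal P'$ is equivalent to $\mathcal P$. Its constraints lie on the edges of an ordered graph $H$, which is tame by Lemma 3.11. Each routing stays inside the interval of one node. That interval therefore ends with at most
$$(4k+1)2^{3k+2}=O(n^3\log n)$$
variables, and $\mathcal P'$ has polynomial size.

*Step 4: Boolean variables.* We apply the reduction to MWIS described in [1, Section 3]. For each variable $x$ of $\mathcal P'$ and each of its values $a$, create a Boolean variable $z_{x,a}$. Call the Boolean variables belonging to $x$ its *group*. Order the Boolean variables group by group, following the order of $H$. Forbid $z_{x,a}=z_{y,b}=1$ when $x=y$ and $a\ne b$, and also when $x\ne y$ and the two assignments are incompatible.

All unary costs of $\mathcal P'$ are finite. Let $W$ be one more than their sum. Give $z_{x,a}$ the cost $W$ at 0 and the cost $c_x(a)$ at 1. An optimal assignment first maximises the number of ones and then minimises their total cost.

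If an optimal assignment has a one in every group, it describes an optimal solution of $\mathcal P'$. Otherwise $\mathcal P'$ has no assignment of finite cost. If all costs of $\mathcal P$ lie in $\{0,\infty\}$, then $W=1$ and every unary cost is $1-z$.

Finally, each group is an interval without a free pair. So separated variables belong to different groups. A separated $F$-crossing would therefore project to an $F$-crossing in $H$. Lemma 3.11 excludes this when $F$ contains a cycle. □

We can now prove the classification.

**Theorem 3.13.** *Let $\mathcal F$ be a finite set of graphs.*

1. *If $\mathcal F$ contains a forest, then $\mathcal C(\mathcal F)$ can be solved in polynomial time.*
2. *If $\mathcal F$ contains a bipartite graph but no forest, then $\mathcal C(\mathcal F)$ is polynomial-time equivalent to* LogTW *and can be solved in time $N^{O(\log N)}$. Under ETH, it cannot be solved in time $N^{o(\log N)}$ and is not NP-hard.*
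3. *If $\mathcal F$ contains no bipartite graph, then $\mathcal C(\mathcal F)$ is NP-hard.*

*All three statements remain true when $\mathcal C(\mathcal F)$ is restricted to independent-set instances.*

*Proof.* Part 1 is Theorem 3.10(a).

In part 2, every member of $\mathcal F$ contains a cycle. The equivalence and the upper bound therefore follow from Theorems 3.10(b) and 3.12. If the class were NP-hard, then 3-colourability would be decidable in quasi-polynomial time, contrary to Fact 2.3.

For the lower bound, let $G$ have $m$ vertices and put $k=\lceil\sqrt m\,\rceil$. Partition the vertices into at most $k$ sets of size at most $k$. For each set, create a variable whose values are its proper 3-colourings. Two values are compatible if their union is a proper colouring. Add $2^k$ unconstrained variables.

This is an instance of LogTW of size $2^{O(\sqrt m)}$, with costs in $\{0,\infty\}$. It has a finite-cost assignment exactly when $G$ is 3-colourable. Theorem 3.12 turns it into an independent-set instance in $\mathcal C(\mathcal F)$ of size $N\le2^{O(\sqrt m)}$. An $N^{o(\log N)}$ algorithm would then decide 3-colourability in time $2^{o(m)}$, contrary to Fact 2.3.

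For part 3, maximum independent set is NP-hard on planar graphs of maximum degree 3 [18]. For a planar graph of maximum degree at most 4, one can find in polynomial time a vertex ordering and a partition of the edges into two sets, neither of which contains a crossing pair [19]. Under this ordering, an $F$-crossing gives a proper 2-colouring of $F$. So the corresponding independent-set instances lie in $\mathcal C(\mathcal F)$. □

In particular, the bounds of part 2 hold for the instances of $\mathcal C(\{C_4\})$ that satisfy the broken-triangle property. Feasibility is decidable in polynomial time for this class [2], so the lower bound is due to the soft unary constraints.

**Corollary 3.14.** *There is a finite set of ordered graphs on 22 vertices with the following property. On $n$-vertex ordered graphs containing none of them as an ordered induced subgraph, MWIS can be solved with $n^{O(\log n)}$ arithmetic operations. Under ETH, even the unweighted problem cannot be solved there in time $n^{o(\log n)}$.*

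*Proof.* In an independent-set instance, the free pairs are exactly the non-adjacent pairs. Forbid all 22-vertex ordered graphs that contain a separated $C_4$-crossing, and apply Theorem 3.13. The instances used for the lower bound have unit weights, by the last sentence of Theorem 3.12. □

### 3.5 A rule without a variable ordering

A rule that compares costs, as the joint-winner property does, can read the ordering from the instance itself. We use costs of the form $\min(\ell_i,\ell_j)$, as in the scheduling problem of [1, Example 5.5]. A *subproblem* is the restriction of an instance to a subset of its variables.

**Definition 3.15.** *A subproblem is* admissible *if there are an ordering $u_1,\dots,u_s$ of its variables and rationals $\ell_1<\dots<\ell_{s-1}$ such that:*

*(i) for $i<j$, the cost function on $(u_i,u_j)$ takes the value $\ell_i$ and no other finite value;*

*(ii) under this ordering, the subproblem has no separated $C_4$-crossing.*

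*Let $\mathcal D$ be the class of binary VCSP instances all of whose subproblems on at most 24 variables are admissible.*

The class $\mathcal D$ is recognisable in polynomial time, is invariant under permuting the variables, and allows arbitrary unary costs.

**Theorem 3.16.** *The class $\mathcal D$ is polynomial-time equivalent to* LogTW*. It can be solved in time $N^{O(\log N)}$ but, under ETH, not in time $N^{o(\log N)}$, even over Boolean domains.*

*Proof.* Take an instance produced by Theorem 3.12, and add $\min(i,j)$ to every entry of each $c_{ij}$. This adds a constant to the objective. Every subproblem is admissible under the inherited ordering. Hence LogTW reduces to the Boolean instances of $\mathcal D$.

Conversely, take an instance of $\mathcal D$ with at least two variables. Let $\lambda(u,v)$ be the unique finite value of the cost function on $(u,v)$. Choose $p,q$ so as to maximise $\lambda(p,q)$.

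Consider a subproblem on at most 24 variables that contains $p$ and $q$, with an ordering that shows it to be admissible. By (i), $p$ and $q$ are the last two variables. The other variables $u$ appear in strictly increasing order of $\lambda(u,p)$.

It follows that the values $\lambda(u,p)$ define a linear order on all variables other than $p$ and $q$. This order has no separated $C_4$-crossing. Otherwise the 22 witnessing variables, together with $p$ and $q$, would form a subproblem violating (ii).

Now try each of the at most $d^2$ assignments to $p$ and $q$, absorbing their binary costs into the unary costs of the other variables. Each resulting instance lies in $\mathcal C(\{C_4\})$. The claims follow from Theorem 3.13. □

## 4 Conclusions

We have classified the hybrid classes defined by forbidding separated crossings. Besides tractable and NP-hard classes, they include classes equivalent to binary VCSPs of logarithmic tree-width, whose complexity under ETH is $N^{\Theta(\log N)}$. Under this hypothesis, a general theory of hybrid tractability must allow for intermediate complexity if it covers ordered patterns or rules that compare costs. This is so even for Boolean instances with crisp binary constraints.

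Both of our constructions use a linear order, which is either supplied or encoded in the finite costs. They do not settle the dichotomy question for unordered patterns that see only compatibility and incompatibility. Nor do they give a lower bound for the quasi-polynomial cases of [5] or [6].

It would also be interesting to know how small the patterns can be. In particular, can a rule on three ordered variables, the format of the broken-triangle property, define a class of intermediate complexity?
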